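\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\W}{\mathcal{W}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Var}{Var}

\title{Twisting and Collapse in Parameterized Game Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameterized game dynamics compute the distribution of the players' strategies by evolving the parameters of a pushforward map. The method was designed for non-potential games. We prove that in such games it fails at long times, in ways that additional parameters do not repair. First, for an open and dense set of confining two-player games, the long-run mean projection error is bounded below by a positive constant that depends only on the game and the noise level. The constant is the same for every finite neural network, whatever its width, depth and weights. The proof measures how the stationary probability current braids the strategy trajectories. Second, the computed density itself can be completely wrong. For arbitrarily small perturbations of a potential game and a dense sequence of spline spaces, the method has a global solution and, started from the stationary density, converges on every bounded time interval. Yet, as the spaces are refined, it places almost all of its mass, at arbitrarily late times, near a repelling point where each player's payoff is locally minimal. Its mean projection error tends to infinity under refinement.
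\end{abstract}

\section{Introduction}
A game may have many equilibria, or none that attracts the players. A classical way to decide which outcomes matter is to add noise to the players' adjustment rule and ask where the distribution of strategies settles \cite{FY}. For continuous strategies this distribution solves a Fokker--Planck equation, so equilibrium selection is a question about the long-time behavior of that equation.

Jin and Zhou \cite{JZ} proposed to compute the distribution as the image of a reference measure under a map $T_\theta$. The parameter moves so that the velocity of the map is the least squares fit to the velocity of the probability flow. No potential is needed. Under a Lipschitz assumption they bound the squared Wasserstein error by $C\delta_0e^{Ct}$, where $\delta_0$ is the largest error of the least squares fit, called the projection error. In potential games the method reduces to the parameterized Wasserstein gradient flow (PWGF), for which a small $\delta_0$ is known to give a nearly correct long-run distribution \cite{PWGF}. This leaves two questions about non-potential games. Can a large network make the projection error small? Does a refined computation find the right long-run distribution?

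We answer both questions in the negative. In a non-potential game the density comes to rest, but the probability flow keeps circulating. Different streamlines generally have different periods, so the exact map winds up without bound. A finite network can hold only a bounded amount of winding. One might expect that a fully wound map simply stops turning and leaves the density intact. In our example it instead squeezes the mass toward the center of rotation, as when a towel is wrung.

Our contributions are the following.
\begin{itemize}
\item We attach to each two-player game a sequence of mean winding rates, and call the game \emph{twisting} if they are not all equal. Twisting games are dense (Proposition~\ref{prop:games}).
\item In a twisting game, we bound the long-run mean projection error from below, uniformly over all finite networks and all ways of moving their parameters (Theorem~\ref{thm:floor} and Corollary~\ref{cor:floor}). The bound survives small perturbations of the game.
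\item For an explicit class of games and spline maps, we analyze the parameter equation for all time. The limits of long time and fine resolution do not commute. The only distribution that the method can select, in the limit of fine resolution, is a point mass, which may sit at a repeller (Theorem~\ref{thm:collapse}).
\end{itemize}
Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:pre} sets up the dynamics and the tools from braid theory. The lower bound is proved in Section~\ref{sec:floor}. The collapse is proved in Section~\ref{sec:collapse}, which does not use braids. Section~\ref{sec:disc} describes the limits of the results.

\section{Literature Review}\label{sec:lit}
Parameterized pushforward maps were applied to gradient flows in \cite{LLZZ,PWGF}, with long-time estimates in terms of the projection error. Consistency in one dimension is studied in \cite{Zuo}. For general evolution equations, the estimates for dynamical parametric approximation hold on finite intervals and involve a residual or a tangent approximation error \cite{FLLN}. The entropy estimates for probability flow methods with non-gradient drift are also stated in terms of a residual \cite{BV,ZL}, and we use the identity behind them in Lemma~\ref{lem:apriori}. All of these are upper bounds. With a linear ansatz the method is a Lagrangian Galerkin scheme \cite{CMW}. It has long been known that shear distorts Lagrangian meshes \cite{HAC}, but we know of no earlier theorem on what this does to the computed stationary density.

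Topological obstructions in game theory have concerned the existence of dynamics that converge to Nash equilibria \cite{MPPS,SFJP}. Here the exact density converges, and the obstruction concerns its computation. An error floor caused by varying frequencies is proved in \cite{ZhL} for predictors of periodic trajectories with restricted Lipschitz constants. Our bound restricts no weights, and it concerns the residual rather than the distance to a given trajectory.

Our main tool comes from topological hydrodynamics. The group of area-preserving diffeomorphisms of the disc has infinite $L^2$ diameter \cite{ER}. Gambaudo and Ghys \cite{GG} constructed quasimorphisms on it by averaging braid invariants, and evaluated them on autonomous flows. Brandenbursky \cite{Br} bounded them by the $L^p$ length of a path. Lemma~\ref{lem:stationary} and the use of crossing numbers follow these works. We adapt their ideas to compressible maps of the plane, where the Fisher information replaces incompressibility. The use of o-minimality to obtain bounds that are uniform in the weights of a network goes back to \cite{MS}.

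\section{Preliminaries}\label{sec:pre}
This section recalls the game dynamics, the parameter equation and a braid invariant. We identify $\R^2$ with $\C$, and absolutely continuous measures with their densities.

\subsection{Best Response Dynamics and the Stationary Current}
Two players have payoffs $\Pi_1,\Pi_2$ on $\R^2$, and $b=(\partial_1\Pi_1,\partial_2\Pi_2)$. Every smooth vector field arises in this way. The stochastic best response dynamics of \cite{JZ}, with noise level $\sqrt{2\epsilon}>0$ for both players, has the Fokker--Planck equation
\begin{equation}\label{eq:FP}
\partial_t\rho=-\nabla\cdot(\rho b)+\epsilon\Delta\rho .
\end{equation}

\begin{assumption}\label{as:b}
The drift $b$ is smooth and globally Lipschitz, and $x\cdot b(x)\le c_1-c_0|x|^2$ for some $c_0,c_1>0$.
\end{assumption}

There is then a unique stationary density $\rho_*$. It is smooth and positive, and $\int e^{c|x|^2}\rho_*<\infty$ for some $c>0$ \cite{BKRS}. After the ball of radius $(1+|x|)^{-1}$ about $x$ is rescaled to unit size, the stationary equation has uniformly bounded coefficients. Harnack's inequality and the interior gradient estimate therefore give
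\begin{equation}\label{eq:growth}
|\nabla\log\rho_*(x)|\le C(1+|x|),\qquad \rho_*(x)\le Ce^{-c|x|^2}.
\end{equation}
The \emph{stationary velocity} $v=b-\epsilon\nabla\log\rho_*$ has linear growth and satisfies $\nabla\cdot(\rho_*v)=0$. Its flow $\Phi_t$ is global and preserves $\rho_*$. The game is a potential game exactly when $v\equiv0$.

Write $\rho_*v=(\partial_2\psi,-\partial_1\psi)$. By \eqref{eq:growth} we may take $\psi\to0$ at infinity, so every nonzero regular level set of $\psi$ is a finite union of closed orbits. By Sard's theorem and the coarea formula, almost every point is a rest point of $\Phi$ or lies on a closed orbit.

\subsection{Pushforward Maps and the Parameter Equation}
Fix a probability density $\lambda$. For a diffeomorphism $T$ let
\[
f(T)=\big(b-\epsilon\nabla\log T_\sharp\lambda\big)\circ T .
\]
The parameter equation of \cite{JZ}, with the score evaluated as in their Algorithm~1, is
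\begin{equation}\label{eq:param}
\dot\theta=\widehat G(\theta)^\dagger\int\partial_\theta T_\theta^\top f(T_\theta)\,d\lambda,
\qquad \widehat G(\theta)=\int\partial_\theta T_\theta^\top\partial_\theta T_\theta\,d\lambda .
\end{equation}
We write $I(\rho)=\int|\nabla\log\rho|^2\rho$ for the Fisher information.

\begin{definition}[Admissible Path]
A path $(T_t)$ of orientation-preserving diffeomorphisms of $\R^2$, with densities $\rho_t=T_{t\sharp}\lambda$, is \emph{admissible} if $(t,z)\mapsto T_t(z)$ is $C^1$, $\rho_0$ has finite entropy and second moment, and $\|\dot T_t\|^2_{L^2(\lambda)}+I(\rho_t)$ is integrable on bounded time intervals. Its \emph{residual} is
\[
\delta(t)=\int|\dot T_t-f(T_t)|^2\,d\lambda .
\]
\end{definition}

If $T_t=T_{\theta(t)}$ solves \eqref{eq:param}, then $\delta(t)$ is the projection error at $\theta(t)$. The constant $\delta_0$ of \cite{JZ} is the supremum of this error over all parameters.

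We use two consequences of finite Fisher information in the plane. For a probability density $\rho$ and $u\in L^2(\rho)$,
\begin{equation}\label{eq:HLS}
\|\rho\|_{L^2}\le CI(\rho)^{1/2},\qquad
\iint\frac{|u(x)|}{|x-y|}\rho(x)\rho(y)\,dx\,dy\le C\|u\|_{L^2(\rho)}I(\rho)^{1/2}.
\end{equation}
The first follows from $\|\rho\|_{L^2}\le C\|\nabla\rho\|_{L^1}$. For the second, the Hardy--Littlewood--Sobolev inequality bounds the integral by $C\|u\rho\|_{L^{4/3}}\|\rho\|_{L^{4/3}}$. By H\"older's inequality this is at most $C\|u\|_{L^2(\rho)}\|\rho\|_{L^2}$.

\subsection{Braids}
The fractional Dehn twist coefficient is a real function $\tau$ on the braid group with $k\ge2$ strands. We need the following properties \cite{Mal}; see also \cite[Section~2]{FH}. It is invariant under conjugation, and
\[
\tau(\gamma^j)=j\tau(\gamma),\qquad |\tau(\gamma\gamma')-\tau(\gamma)-\tau(\gamma')|\le1 .
\]
Multiplication by the full twist adds $1$ to $\tau$. Finally, $\tau(\gamma)=0$ if some word for $\gamma$ omits one of the standard generators and its inverse. These properties imply that $|\tau(\gamma)|$ is at most twice the word length of $\gamma$.

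Let $\mathbf y=(y_1,\dots,y_k)$ be a continuous path of $k$ distinct points. For all but finitely many unit vectors $e$, the numbers $e\cdot y_i$ are distinct at both ends of the path, and this projection defines a braid $\gamma_e(\mathbf y)$. Signs are chosen so that a counterclockwise rigid turn gives the full twist. Put
\[
\tau_k(\mathbf y)=\frac1{2\pi}\int_{S^1}\tau(\gamma_e(\mathbf y))\,de,
\qquad \ell(\mathbf y)=\sum_{i<j}\Var\arg(y_i-y_j),
\]
where $\Var$ is total variation along the path. The word length of $\gamma_e$ is at most the total number of zeros of the functions $e\cdot(y_i-y_j)$, $i<j$. By the Banach indicatrix formula, the mean of this number over $e$ is $\ell/\pi$. We thus have:
\begin{itemize}
\item[(B1)] $|\tau_k|\le\ell$, and $\tau_k$ is additive under concatenation up to an error of at most $1$.
\item[(B2)] $\tau_k$ is continuous under uniform convergence of paths of distinct points.
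\item[(B3)] On loops, $\tau_k$ is invariant under free homotopies and under orientation-preserving homeomorphisms of the plane. Composing a loop with $j$ rigid turns adds $j$. If a fixed line separates some of the points from the others throughout the loop, then $\tau_k=0$.
\end{itemize}
For (B2), note that $\gamma_e$ is locally constant for almost every $e$. Nearby paths differ up to homotopy by two straight segments, each with at most $\binom k2$ crossings, so dominated convergence applies.

\section{A Lower Bound for the Projection Error}\label{sec:floor}
We first measure the winding that a game produces and the winding that a network can hold. We then show that the residual must make up the difference. Assumption~\ref{as:b} is in force throughout.

\subsection{Twisting Games}
If $x$ lies on a closed orbit of $\Phi$, let $m(x)$ be the $\rho_*$-mass enclosed by the orbit. Let $\nu(x)$ be the reciprocal of its period, with a plus sign for a counterclockwise orbit and a minus sign otherwise. At all other points set $\nu=m=0$.

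\begin{definition}[Twisting Game]
The \emph{mean winding rates} of the game are
\[
\W_k=k\int\nu(x)\,m(x)^{k-1}\rho_*(x)\,dx,\qquad k\ge2 .
\]
The game is \emph{twisting} if they are not all equal.
\end{definition}

The integrals converge absolutely by Lemma~\ref{lem:stationary} below.

\begin{proposition}\label{prop:games}
\textup{(a)} If a game is not twisting, then either all $\W_k$ vanish or $\Phi_p=\mathrm{id}$ for some $p>0$.

\textup{(b)} Every game can be made twisting by a compactly supported perturbation of $b$ that is arbitrarily small in $C^\infty$.
\end{proposition}

\begin{proof}
Each closed orbit has an annular neighborhood filled by closed orbits. There $m$ is a smooth label for the orbits, and it sends $\rho_*$ to Lebesgue measure. So the closed orbits split into countably many disjoint Borel families, labeled by $m\in I_j\subset(0,1)$, with frequencies $\nu_j(m)$ and masses $|I_j|$. Then
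\[
\W_k=k\int_0^1\Omega(m)m^{k-1}dm,\qquad \Omega=\sum_j\nu_j\mathbf 1_{I_j},\qquad \sum_j|I_j|\le1 .
\]
(a) Suppose $\W_k=\nu_0\ne0$ for all $k$. Then $m(\Omega-\nu_0)$ is orthogonal to all polynomials, so $\Omega=\nu_0$ almost everywhere. Up to null sets, the $I_j$ therefore cover $(0,1)$, and hence partition it. Thus $\nu=\nu_0$ almost everywhere, and $\Phi_{1/|\nu_0|}=\mathrm{id}$ by continuity.

(b) Adding to $b$ a compactly supported field $u$ with $\nabla\cdot(\rho_*u)=0$ does not change $\rho_*$. If $v\not\equiv0$, take $u=s\chi(m)v$ on one annulus, where $\chi\ge0$ is a bump function supported in an interval that avoids $2/3$. If $v\equiv0$, take $u=s\rho_*^{-1}(\partial_2\chi,-\partial_1\chi)$, where $\chi$ is a radially decreasing bump function on a disc of mass less than $2/3$. For small $s>0$, the quantity $\W_3-\W_2=\int\Omega(m)(3m^2-2m)\,dm$ changes by a nonzero multiple of $s$ in both cases.
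\end{proof}

\subsection{The Twist of a Pushforward Map}
\begin{definition}[Twist]
For an orientation-preserving $C^1$ diffeomorphism $T$, let
\[
\kappa(T)=\inf\iint\Var_{s\in[0,1]}\arg\big(S_s(z)-S_s(z')\big)\,d\lambda(z)\,d\lambda(z').
\]
The infimum is over paths $S_s$ of diffeomorphisms, continuous in $C^1_{\rm loc}$, from an affine map to $T$.
\end{definition}

By a \emph{finite network} we mean a map $(\theta,z)\mapsto T_\theta(z)$ built from finitely many arithmetic operations, piecewise polynomial functions with finitely many pieces, exponentials and logarithms. This includes multilayer perceptrons, residual networks and coupling flows with ReLU, tanh, sigmoid or softplus activations. It also includes Neural ODEs integrated with a fixed number of explicit steps. The weights are unrestricted.

\begin{proposition}\label{prop:net}
\textup{(a)} For a finite network, $\kappa(T_\theta)$ is bounded uniformly over all $\theta$ for which $T_\theta$ is an orientation-preserving $C^1$ diffeomorphism.

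\textup{(b)} If $T$ is the time-one map of a $C^1$ Lipschitz vector field $U$, then $\kappa(T)\le\mathrm{Lip}(U)$.
\end{proposition}

\begin{proof}
(a) Use the path
\begin{equation}\label{eq:alex}
S_s(z)=T(0)+\frac{T(sz)-T(0)}{s},\qquad S_0(z)=T(0)+DT(0)z,
\end{equation}
with $T=T_\theta$. A finite network is definable in the real exponential field, which is o-minimal \cite{Wil}. In an o-minimal structure, the members of a definable family of subsets of $\R$ have a uniformly bounded number of components \cite[Chapter~3]{vdD}. So the sets
\[
\{s\in(0,1]:\ e\cdot(T_\theta(sz)-T_\theta(sz'))=0\}
\]
have at most $K$ components, with $K$ independent of $\theta,z,z',e$. For fixed $\theta$ and $z\ne z'$, they contain an interval for only countably many $e$. The Banach indicatrix formula gives $\kappa(T_\theta)\le\pi K$.

(b) Along the flow of $U$, the segment between two points turns at a rate of at most $\mathrm{Lip}(U)$.
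\end{proof}

\subsection{Error Analysis over Long Times}
A path with a small residual need not stay near the exact flow. Over a long time it could exchange particles between streamlines and try to undo the winding in this way. For this reason we use $\tau_k$, which is almost additive in time and does not depend on how the particles are labeled.

For an admissible path and $0\le t_1\le t_2$, let $\Psi_k(t_1,t_2)$ be the expectation of $\tau_k$ on the trajectories $(T_t(z_i))_{t_1\le t\le t_2}$, where $z_1,\dots,z_k\sim\lambda$ are independent. Let $\Psi_k^*(L)$ be the expectation of $\tau_k$ on $(\Phi_t(x_i))_{0\le t\le L}$, where $x_1,\dots,x_k\sim\rho_*$ are independent.

\begin{lemma}\label{lem:stationary}
The integral defining $\W_k$ converges absolutely, and $\Psi_k^*(L)/L\to\W_k$ as $L\to\infty$.
\end{lemma}

\begin{proof}
Almost surely each $x_i$ is a rest point or periodic, and no two share an orbit. After time $L$, move each periodic point along its orbit until it first returns to its starting position. The orbits are disjoint and compact, so by (B1) this changes $\tau_k$ by $O(1)$ as $L\to\infty$. We obtain a loop in which $x_i$ goes around its orbit $j_i=\nu(x_i)L+O(1)$ times, counted with sign.

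Suppose that the orbit of $x_i$ encloses all the other points. By (B3) we may assume that it is the unit circle, traversed at constant speed. After composing with $-j_i$ rigid turns, $x_i$ is at rest and the other points stay in a smaller concentric disc. By (B3), the loop had $\tau_k=j_i$.

Suppose that no orbit encloses all the other points. Consider the closed regions bounded by the orbits, a rest point being its own region. Any two are nested or disjoint, and at least two are maximal. An orientation-preserving homeomorphism puts one maximal region on one side of a line and the others on the other side. So $\tau_k=0$.

Hence $\tau_k/L$ converges almost surely to
\[
\sum_{i}\nu(x_i)\,\mathbf 1\{\text{the orbit of $x_i$ encloses the other points}\}.
\]
It is dominated by $\ell/L$. This is an ergodic average of a function that is integrable by \eqref{eq:HLS}, so it converges in $L^1$. The limit above is therefore integrable, and the expectations converge. The $k$ events in the sum are disjoint, and the $i$th has probability $m(x_i)^{k-1}$ given $x_i$. Both claims follow.
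\end{proof}

For an admissible path put $u_t=\dot T_t\circ T_t^{-1}$, $g_t=\nabla\log(\rho_t/\rho_*)$ and $M_t=\int|x|^2\rho_t$. We measure its deviation from the stationary flow by
\[
E(t)=\|u_t-v\|^2+\|g_t\|^2+(M_t-A)_+ .
\]
Here the norms are those of $L^2(\rho_t)$, and $A$ is fixed in the next proof. By \eqref{eq:growth},
\begin{equation}\label{eq:E}
\|u_t\|^2+\|v\|^2+I(\rho_t)\le C(1+E(t)).
\end{equation}
In the rest of this section, $C_0$ denotes constants that may depend on the game and on the entropy and second moment of $\rho_0$. All other constants are independent of the path and of $\lambda$.

\begin{lemma}\label{lem:apriori}
For a suitable $A$, every admissible path satisfies $\int_0^tE\le C_0+C\int_0^t\delta$.
\end{lemma}

\begin{proof}
Since $\nabla\cdot(\rho_*v)=0$ and $v$ has linear growth, integration by parts with a cutoff gives $\int g_t\cdot v\,\rho_t=0$. The chain rule for the entropy \cite[Section~10.1.2 and Theorem~10.4.6]{AGS} then gives $\frac d{dt}\KL(\rho_t|\rho_*)=\int g_t\cdot(u_t-v)\rho_t$. Therefore
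\[
\delta=\|u-v+\epsilon g\|^2=\|u-v\|^2+\epsilon^2\|g\|^2+2\epsilon\frac d{dt}\KL(\rho_t|\rho_*).
\]
Integrating in time controls the first two terms of $E$. Next,
\[
\tfrac12\dot M=\int x\cdot u\,\rho\le\int x\cdot b\,\rho+2\epsilon+\sqrt{M\delta}.
\]
So $\dot M\le-c_0(M-A)+\delta/c_0$ with $A=(2c_1+4\epsilon)/c_0$. The same inequality holds with $(M-A)_+$ in place of both $M$ and $M-A$, and integrating it controls the third term.
\end{proof}

\begin{lemma}\label{lem:window}
For every $k$ and $L$ there is $C_{k,L}$ such that, for all admissible paths and all $t\ge0$,
\[
|\Psi_k(t,t+L)-\Psi_k^*(L)|\le1+C_{k,L}\int_t^{t+L}E .
\]
\end{lemma}

\begin{proof}
Shift the interval to $[0,L]$ and write $Y_i(t)=T_t(z_i)$. Then
\begin{equation}\label{eq:ell}
|\tau_k|\le\ell\le\sum_{i\ne j}\int_0^L\frac{|u_t(Y_i)|}{|Y_i-Y_j|}\,dt .
\end{equation}
On any interval, this estimate together with \eqref{eq:HLS} and \eqref{eq:E} gives
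\begin{equation}\label{eq:crude}
|\Psi_k(t_1,t_2)|\le C_k\int_{t_1}^{t_2}(1+E).
\end{equation}
This proves the lemma when $\int_0^LE$ is bounded away from zero. It remains to show that $\Psi_k(0,L)\to\Psi_k^*(L)$ along any sequence of paths with $\int_0^LE\to0$. We omit the index of the sequence.

Choose times $t'\in[0,L]$ with $E(t')\to0$. The densities $\rho_{t'}$ are tight. The functions $\sqrt{\rho_{t'}/\rho_*}$ have norm $1$ in $L^2(\rho_*)$, and their gradients tend to zero in that space. By the Poincar\'e inequality on balls and tightness, $\rho_{t'}\to\rho_*$ in $L^1$. So the law of the path $X_i(t)=\Phi_{t-t'}(Y_i(t'))$ converges in total variation to the law of a stationary trajectory. Moreover $\mathbb E\int_0^L|\dot Y_i-v(Y_i)|\,dt\to0$. Since $v$ is locally Lipschitz, Gr\"onwall's inequality gives $\sup_t|Y_i-X_i|\to0$ in probability. By (B2), $\tau_k(Y_1,\dots,Y_k)$ converges in law to its stationary counterpart.

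To pass to expectations, we show that the right side of \eqref{eq:ell} is uniformly integrable. By \eqref{eq:HLS} and \eqref{eq:E}, the times with $E>1$ contribute at most $C\int E$ to its expectation. At the other times write $|u|\le|u-v|+|v|$. The term $|u-v|$ contributes at most $C\int E^{1/2}$. Both contributions tend to zero. When $E\le1$, the function $\sqrt{\rho_t}$ is bounded in $H^1(\R^2)$, so $\rho_t$ is bounded in $L^5$ and $\sup_x\int|x-y|^{-3/2}\rho_t(y)\,dy\le C$. The term with $|v|$ is therefore bounded in $L^{3/2}$ of the probability space.
\end{proof}

\begin{theorem}\label{thm:floor}
For every twisting game there is $c>0$, depending only on $b$ and $\epsilon$, such that every admissible path satisfies
\begin{equation}\label{eq:floor}
\int_0^t\delta(s)\,ds+\kappa(T_0)+\kappa(T_t)\ \ge\ ct-C_0\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Choose $k$ with $\W_k\ne\W_2$, and put $\Xi=\pm(\Psi_k-\Psi_2)$ with the sign of $\W_k-\W_2$. By Lemma~\ref{lem:stationary} we can fix $L$ with $\pm(\Psi_k^*(L)-\Psi_2^*(L))\ge5$. By Lemma~\ref{lem:window}, $\Xi\ge3-C\int E$ on every interval of length $L$. By (B1), joining two intervals loses at most $2$. We use \eqref{eq:crude} on the last, incomplete interval, and then Lemma~\ref{lem:apriori}. This gives
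\begin{equation}\label{eq:low}
\Xi(0,t)\ge\frac tL-C-C\int_0^tE\ge\frac tL-C_0-C\int_0^t\delta .
\end{equation}

For an upper bound, close $(T_s)_{0\le s\le t}$ into a loop of diffeomorphisms. Join $T_0$ and $T_t$ to affine maps by paths that nearly attain $\kappa(T_0)$ and $\kappa(T_t)$. Join the two affine maps using polar decomposition: move each positive factor linearly to the identity, and rotate by an angle of at most $\pi$. Along this last piece, the direction of any segment has variation at most $3\pi$.

The deformation \eqref{eq:alex} takes the loop to a loop of affine maps, which is homotopic to $j$ rigid turns for some integer $j$. By (B3), the loop traced by any $k$ distinct points has $\tau_k=j$, and the loop traced by any two has $\tau_2=j$. By (B1), both $\Psi_k(0,t)$ and $\Psi_2(0,t)$ are within $C(1+\kappa(T_0)+\kappa(T_t))$ of $j$. Hence
\[
\Xi(0,t)\le C\big(1+\kappa(T_0)+\kappa(T_t)\big),
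\]
and comparison with \eqref{eq:low} proves the theorem.
\end{proof}

\begin{corollary}\label{cor:floor}
Fix $\epsilon>0$. Among the drifts satisfying Assumption~\ref{as:b} there is a set, open and dense for uniform convergence and containing all twisting games, with the following property. For each drift in the set there is $c>0$ such that, for every finite network and every admissible path $(T_{\theta(t)})_{t\ge0}$,
\[
\liminf_{t\to\infty}\frac1t\int_0^t\delta(s)\,ds\ge c .
\]
In particular, $\delta_0\ge c$ for every finite network for which \eqref{eq:param} has a global admissible solution.
\end{corollary}

\begin{proof}
For a twisting game, combine Theorem~\ref{thm:floor} with Proposition~\ref{prop:net}(a). If $\sup|\tilde b-b|^2\le c/4$, the residuals of one path in the two games satisfy $\delta\le2\tilde\delta+c/2$. So the conclusion holds for $\tilde b$ with constant $c/4$. Density follows from Proposition~\ref{prop:games}(b).
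\end{proof}

\begin{remark}
For an exactly integrated Neural ODE with vector field $U_\theta$, Proposition~\ref{prop:net}(b) gives $\int_0^t\delta+\mathrm{Lip}(U_{\theta(0)})+\mathrm{Lip}(U_{\theta(t)})\ge ct-C_0$. Such a map can keep the residual small only if its Lipschitz constant grows linearly in time.
\end{remark}

\begin{remark}
If $\Phi_p=\mathrm{id}$ for some $p>0$, as in a potential game, then $\lambda=\rho_*$ and $T_t=\Phi_t$ give $\delta=0$, with bounded twist by \eqref{eq:HLS}. So \eqref{eq:floor} fails. Consider the games whose closed orbits all have the same orientation. For these, $\W_2=0$ forces $v\equiv0$. By Proposition~\ref{prop:games}(a), the conclusion of Theorem~\ref{thm:floor} holds for such a game \emph{if and only if} its stationary flow is not periodic.
\end{remark}

\section{Collapse onto a Repelling Equilibrium}\label{sec:collapse}
A large residual does not by itself imply a wrong density, since it might consist of circulation alone. In this section we show that the density can be as wrong as possible. We describe the games and the maps, reduce the parameter equation by symmetry, and then estimate the torque that the maps can transmit.

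\subsection{A Perturbed Potential Game}
Let
\[
F(x)=\log(1+|x|^2)-\frac{|x|^2}2,\qquad K(s,t)=\frac{t}{\sqrt{1+t^2}}\arctan\frac{s}{\sqrt{1+t^2}},
\]
and for $\beta\ne0$ consider the payoffs
\begin{equation}\label{eq:example}
\Pi_1=F(x)-\beta K(x_1,x_2),\qquad \Pi_2=F(x)+\beta K(x_2,x_1).
\end{equation}
They differ from the common payoff $F$ by at most $\pi|\beta|/2$, and
\[
b(x)=\frac{1-|x|^2+i\beta}{1+|x|^2}\,x .
\]
The stationary density is proportional to $e^{F/\epsilon}$. For small noise it concentrates near the unit circle, where $F$ is maximal. The origin is a repelling equilibrium of $\dot x=b(x)$, at which each payoff has a strict local minimum in the player's own strategy. Our result covers a class that contains this example.

\begin{assumption}\label{as:rad}
The drift satisfies Assumption~\ref{as:b} and has the form $b(x)=(a(|x|^2)+i\omega(|x|^2))x$, where $a,\omega$ are smooth and real and $\omega$ is strictly monotone. The density $\lambda$ is smooth, positive and radial, with finite second moment and Fisher information.
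\end{assumption}

Then $a$ and $\omega$ are bounded, $\epsilon\nabla\log\rho_*=a(|x|^2)x$, and $v=i\omega(|x|^2)x$. One may take $\lambda=\rho_*$ or an isotropic centered Gaussian.

For the maps we use Fourier modes in the angle and quadratic splines in the radius. With the smoothed ReLU $\sigma(y)=\int_0^y\min(s_+,1)\,ds$, let
\[
V_n=\operatorname{span}_\C\Big\{1,\ z,\ \bar z,\ \sigma(n|z|-j)\,(z/|z|)^l\ :\ 1\le j\le n^2,\ |l|\le n\Big\}.
\]
These maps are $C^1$, with bounded first and second derivatives. As $n\to\infty$ they approximate, in $C^1$, every smooth map that is affine outside a compact set. The parameter $\theta$ consists of the real coordinates of $T_\theta\in V_n$. It ranges over the open set where $\inf\det DT_\theta>0$, and there $T_\theta$ is a bi-Lipschitz diffeomorphism by Hadamard's theorem.

\begin{theorem}\label{thm:collapse}
Let Assumption~\ref{as:rad} hold and let $\epsilon>0$. Let $T^n_t$ solve \eqref{eq:param} in $V_n$ with $T^n_0=\mathrm{id}$, and let $\rho^n_t$ and $\delta_n(t)$ be its density and projection error.
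\begin{itemize}
\item[\textup{(i)}] The solution is unique and exists for all $t\ge0$.
\item[\textup{(ii)}] There are numbers $\eta_n\to0$ with $\KL(\rho^n_t|\rho_*)\le\KL(\lambda|\rho_*)+\eta_nt/\epsilon$. In particular, if $\lambda=\rho_*$, then $\rho^n_t$ converges to the exact solution of \eqref{eq:FP}, uniformly on bounded time intervals.
\item[\textup{(iii)}] Let $\alpha\in(0,1)$, and let $s_n(t)$ be the radius of the disc about the origin that has $\rho^n_t$-mass $\alpha$. For every $B>0$ there are $n_0$ and $C$ such that
\[
\frac1t\int_0^t\frac{dt'}{s_n(t')^2}\ge B\qquad\text{for all } n\ge n_0\text{ and }t\ge Cn .
\]
\item[\textup{(iv)}] For every $r>0$,
\[
\lim_{n\to\infty}\ \limsup_{t\to\infty}\int_{|x|<r}\rho^n_t\,dx=1,
\qquad\text{and}\qquad
\lim_{n\to\infty}\ \liminf_{t\to\infty}\frac1t\int_0^t\delta_n(t')\,dt'=\infty .
\]
\end{itemize}
\end{theorem}

By (iv), the largest total variation distance to the exact solution over time tends to $1$ under refinement. If the computed distributions converge as $t\to\infty$, then their limits tend to the point mass at the origin. For the game \eqref{eq:example}, this holds at every noise level and for every $\beta\ne0$. For $\beta=0$ and $\lambda=\rho_*$, the same method is exact for all time.

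\subsection{Derivation of the Reduced Equation}
The matrix $\widehat G$ is constant and invertible. Integrating the score by parts turns \eqref{eq:param} into
\begin{equation}\label{eq:weak}
\int\dot T\cdot\phi\,d\lambda=\int\Big(b(T)\cdot\phi+\epsilon\operatorname{tr}(DT^{-1}D\phi)\Big)d\lambda\qquad\text{for all }\phi\in V_n .
\end{equation}
This is an ODE with a $C^1$ right side, so it has a unique maximal solution. The ODE and its initial value are invariant under conjugation by rotations. Hence
\[
T_t(z)=\frac z{|z|}\,Q(t,|z|),\qquad Q(t,\cdot)\in S:=\operatorname{span}_\C\{r,\ \sigma(nr-j):1\le j\le n^2\}.
\]
Put $h=1/n$ and $r_j=jh$. The space $S$ consists of the $C^1$ functions that are multiples of $r$ on $[0,r_1]$, quadratic on $[r_j,r_{j+1}]$ for $1\le j\le n^2$, and affine on $[r_{n^2+1},\infty)$.

Let $\mu$ be the law of $|z|$ under $\lambda$. From now on $\|\cdot\|$ is the norm of $L^2(\mu)$, and a prime on a function denotes $\partial_r$. Define
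\[
R=|Q|^2,\qquad w=\dot Q-i\omega(R)Q .
\]
Then $\det DT=R'/(2r)$, so $R$ increases strictly in $r$. The trace in \eqref{eq:weak} is the derivative of $\log\det DT$ in the direction $\phi$. Taking $\phi=(z/|z|)p$ and $\phi=i(z/|z|)p$, we obtain the complex identity
\begin{equation}\label{eq:red}
\int\big(\bar w-a(R)\bar Q\big)p\,d\mu=2\epsilon\int\frac{(\bar Qp)'}{R'}\,d\mu\qquad\text{for all }p\in S .
\end{equation}

For $p=Q$, the real part of \eqref{eq:red} reads $\frac12\frac d{dt}\|Q\|^2=\int a(R)R\,d\mu+2\epsilon$. By Assumption~\ref{as:b} and the monotonicity of $R$,
\begin{equation}\label{eq:moment}
\|Q\|^2\le C,\qquad R(t,r)\le C/\mu([r,\infty)).
\end{equation}
Constants in this section are independent of $n$ and $t$ unless we say otherwise. Define the \emph{torque} across the circle with label $r$ by
\[
N(r)=\int_r^\infty\Im(w\bar Q)\,d\mu .
\]
The imaginary part of \eqref{eq:red} with $p=Q$ and the Cauchy--Schwarz inequality give
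\begin{equation}\label{eq:holder}
N(0)=N(\infty)=0,\qquad |N(r)-N(\tilde r)|\le\|w\|\,\Big|\int_r^{\tilde r}R\,d\mu\Big|^{1/2}.
\end{equation}
Finally, let $H(t)=\epsilon\KL(\rho^n_t|\rho_*)$. Up to a constant, $H=-\epsilon\int(\log\det DT+\log\rho_*(T))\,d\lambda$. By \eqref{eq:red} with $p=\dot Q$ we have $\dot H=-\Re\int\bar w\dot Q\,d\mu$. Substituting $\dot Q=w+i\omega Q$ and integrating by parts,
\begin{equation}\label{eq:energy}
\dot H+\|w\|^2=-\int\omega(R)\Im(w\bar Q)\,d\mu=-\int_0^\infty N(r)\,d\big[\omega(R(r))\big].
\end{equation}

\subsection{The Torque Estimate}
Rings with different values of $\omega$ can turn together only if torque passes between them. The next lemma shows that a fine spline transmits almost none, however close it is to losing invertibility. For $2\le j\le n^2$, call $J_j=[r_{j-1},r_{j+1}]$ a \emph{block}. On it use the coordinate $y=(r-r_j)/h$, and set
\[
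q_j=\frac{R(r_{j+1})}{R(r_{j-1})}-1,\qquad P_j=\frac{R(r_j)}h\int_{J_j}\frac{1-|y|}{R'}\,d\mu>0 .
\]
The number $P_j$ plays the role of a pressure.

\begin{lemma}\label{lem:torque}
There is $q_*>0$ such that $q_j\le q_*$ implies
\[
P_j\le C(1+\|w\|),\qquad |N(r_j)|\le C(1+\|w\|)\Big(q_j^{1/4}+\Big(\int_{J_j}R\,d\mu\Big)^{1/2}\Big).
\]
\end{lemma}

\begin{proof}
On the two halves of $J_j$ write $Q=Q(r_j)(1+\xi y+\zeta_\pm y^2)$. The quartic polynomial $|1+\xi y+\zeta_\pm y^2|^2-1$ is bounded by $q_j$ on its half, so its coefficients are $O(q_j)$. The coefficients of $y^4$ and $y^2$ are $|\zeta_\pm|^2$ and $|\xi|^2+2\Re\zeta_\pm$. Hence $|\xi|+|\zeta_\pm|\le Cq_j^{1/4}$ when $q_j\le1$.

Let $p=0$ to the left of $J_j$, let $p=Q$ to the right of $J_j$, and on $J_j$ let
\[
p=\begin{cases}
Q(r_j)\big(\tfrac12+\tfrac\xi4\big)(1+y)^2,&-1\le y\le0,\\[2pt]
Q-Q(r_j)\big(\tfrac12-\tfrac\xi4\big)(1-y)^2,&0\le y\le1 .
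\end{cases}
\]
Values and first derivatives match at the three knots, so $p\in S$. For small $q_*$ we have $|p|\le C|Q|$. Differentiation gives the pointwise formula
\[
(\bar Qp)'=R'\,\mathbf 1_{\{r>r_j\}}+\frac{R(r_j)}h\,(1-|y|)_+\big(1+O(q_j^{1/4})\big).
\]
Insert this in \eqref{eq:red}. Because $R'>0$, the relative error survives integration:
\[
\int(\bar w-a\bar Q)p\,d\mu=2\epsilon\,\mu((r_j,\infty))+2\epsilon P_j\big(1+O(q_j^{1/4})\big).
\]
By \eqref{eq:moment}, the left side has modulus at most $C(1+\|w\|)$. For small $q_*$ this bounds $P_j$. The imaginary part of the left side is then at most $Cq_j^{1/4}(1+\|w\|)$ in modulus. Replacing $p$ by $Q\mathbf 1_{\{r>r_j\}}$ turns this imaginary part into $-N(r_j)$. The replacement changes the integral by at most $C(1+\|w\|)(\int_{J_j}R\,d\mu)^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:energy}
There are finite numbers $\eta_n\to0$ such that $\dot H+\frac12\|w\|^2\le\eta_n$ as long as the solution exists.
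\end{lemma}

\begin{proof}
By \eqref{eq:moment} and \eqref{eq:holder}, $|N|\le C\|w\|$. As $\omega$ is bounded and monotone, \eqref{eq:energy} gives the inequality with a finite constant for every $n$.

Fix $\varsigma\in(0,1)$, and choose $r_*$ with $\mu([r_*,\infty))\le\varsigma^3$. We claim that, for $n$ large in terms of $\varsigma$,
\begin{equation}\label{eq:small}
|N(r)|\le\varsigma(1+\|w\|)\qquad\text{for }r\le r_* .
\end{equation}
If $R(r)\le\varsigma^2$, this follows from \eqref{eq:holder} with $\tilde r=0$. Otherwise $\varsigma^2\le R\le C_\varsigma$ on $[r,r_*+1]$. The interval $[r,r+\sqrt h]$ contains at least $1/(3\sqrt h)$ non-overlapping blocks, and the sum of $\log(1+q_j)$ over them is at most $C_\varsigma$. So one of them has $q_j\le C_\varsigma\sqrt h$. Also $\int_r^{r+\sqrt h}R\,d\mu\le C_\varsigma\sqrt h$. Lemma~\ref{lem:torque} and \eqref{eq:holder} give $|N(r)|\le C_\varsigma h^{1/8}(1+\|w\|)$, which proves \eqref{eq:small}.

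If $r>r_*$ and $R(r)\le1/\varsigma$, then $|N(r)-N(r_*)|\le\varsigma\|w\|$ by \eqref{eq:holder}. Thus $|N|\le2\varsigma(1+\|w\|)$ wherever $R\le1/\varsigma$. By \eqref{eq:energy},
\[
\dot H+\|w\|^2\le C\big(\varsigma+|\omega(\infty)-\omega(1/\varsigma)|\big)(1+\|w\|).
\]
The coefficient tends to zero with $\varsigma$, and Young's inequality finishes the proof.
\end{proof}

\subsection{Global Existence}
We now exclude the possibility that the map ceases to be invertible in finite time.

\begin{proof}[Proof of Theorem~\ref{thm:collapse}\textup{(i)}]
Here $n$ is fixed, and constants may depend on the solution. Suppose that the maximal time $t_*$ is finite. By Lemma~\ref{lem:energy} and $H\ge0$, the function $H$ is bounded and $\int_0^{t_*}\|\dot Q\|^2dt<\infty$. So $Q$ converges in $S$ to a limit $Q_*$, and $R_*=|Q_*|^2$ is nondecreasing. Since $S$ is finite-dimensional,
\begin{equation}\label{eq:bilinear}
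|(\bar p_1p_2)'(r)|\le Cr\|p_1\|\,\|p_2\|\qquad\text{for }p_1,p_2\in S .
\end{equation}
The bound on $H$ bounds $-\int\log(R'/r)\,d\mu$ from above. By \eqref{eq:bilinear} and Fatou's lemma, $R_*'>0$ almost everywhere. Thus $Q_*(r)\ne0$ for $r>0$, and $Q_*$ is nonconstant on each of its polynomial pieces.

The function $R_*'/r$ extends continuously to $[0,\infty]$. It is positive on $[0,r_1]$ and on $(r_{n^2+1},\infty]$. Let $Z$ be its zero set. On $[r_j,r_{j+1}]$, the function $R_*'$ is a nonnegative polynomial of degree $1$ or $3$ with positive leading coefficient. It has at most one zero in $(r_j,r_{j+1}]$. Indeed, the smaller of two such zeros would be double. The larger would then be the largest root and simple, making $R_*'$ negative just to its left.

The basis function $\sigma_j=\sigma(n\,\cdot-j)$ vanishes with its derivative on $[0,r_j]$. At a point of $Z\cap(r_j,r_{j+1}]$,
\[
\Re\frac{(\bar Q_*\sigma_j)'}{\bar Q_*}=\sigma_j'+\sigma_j\frac{R_*'}{2R_*}=\sigma_j'>0 .
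\]
By solving a triangular linear system, we can therefore find $p\in S$ with $(\bar Q_*p)'=1$ on $Z$. After adding a large positive multiple of $Q_*$ to $p$, compactness of $[0,\infty]$ gives $\Re(\bar Q_*p)'\ge2cr$ for all $r$, with $c>0$. By \eqref{eq:bilinear}, $\Re(\bar Qp)'\ge cr$ for $t$ near $t_*$. Equation \eqref{eq:red} then yields
\begin{equation}\label{eq:Y}
Y(t):=\int\frac r{R'}\,d\mu\le C(1+\|\dot Q\|).
\end{equation}

Differentiate the real part of \eqref{eq:red} in time for a fixed test function, and then take that function to be $\dot Q$. With \eqref{eq:bilinear}, this gives
\[
\frac12\frac d{dt}\|\dot Q\|^2\le\mathrm{Lip}(b)\|\dot Q\|^2+\epsilon\int\bigg(\frac{2(|\dot Q|^2)'}{R'}-\Big(\frac{\dot R'}{R'}\Big)^2\bigg)d\mu\le C(1+Y)\|\dot Q\|^2 .
\]
By \eqref{eq:Y}, $Y$ is integrable up to $t_*$. Gr\"onwall's inequality bounds $\|\dot Q\|$, and then \eqref{eq:Y} bounds $Y$. By Fatou's lemma, $\int r/R_*'\,d\mu<\infty$. Since $R_*'$ is Lipschitz and $\mu$ has a positive continuous density on $(0,\infty)$, the set $Z$ is empty. So $Q_*$ lies in the parameter domain and the solution extends past $t_*$, a contradiction.
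\end{proof}

\subsection{Long-Time Behavior}
\begin{proof}[Proof of Theorem~\ref{thm:collapse}\textup{(ii)--(iv)}]
Integrating Lemma~\ref{lem:energy} gives (ii), and also
\begin{equation}\label{eq:meanw}
\frac1t\int_0^t\|w\|^2\le\eta:=2\eta_n+\frac{2H(0)}t .
\end{equation}

For (iii) we may assume that $\omega$ is increasing, after a reflection if necessary. Choose $r_\alpha$ with $\mu([0,r_\alpha])=\alpha$, so that $s_n(t)^2=R(t,r_\alpha)$. Let $\varphi$ be a continuous argument of $Q$, and measure the accumulated winding by
\[
\Gamma(t)=\int_{r_\alpha}^{r_\alpha+1}\big(\varphi(t,r+2)-\varphi(t,r)\big)\,dr .
\]
The argument of a nonvanishing quadratic polynomial varies by at most $2\pi$ on a real interval. Hence $|\Gamma|\le Cn$. On the other hand, $\dot\varphi=\omega(R)+\Im(w/Q)$, and the density of $\mu$ is bounded below on $[r_\alpha,r_\alpha+3]$. So
\begin{equation}\label{eq:Gamma}
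\dot\Gamma\ge G-\frac{C\|w\|}{s_n},\qquad G:=\omega(R(r_\alpha+2))-\omega(R(r_\alpha+1))\ge0 .
\end{equation}

We claim that, for large $n$, we have $G\ge c_B>0$ whenever $s_n^{-2}\le2B$ and $\|w\|\le1$. At such a time, $1/(2B)\le R\le C$ on $[r_\alpha+1,r_\alpha+2]$. In any family of non-overlapping blocks in this interval, at most $C_B$ have $q_j>q_*$. So there are at least $n/4$ non-overlapping blocks on which $P_j\le C$, by Lemma~\ref{lem:torque}. On each of them,
\[
\Big(\frac{4h}3\Big)^2=\Big(\int_{J_j}\sqrt{1-|y|}\,dr\Big)^2\le\int_{J_j}\frac{1-|y|}{R'}\,dr\int_{J_j}R'\,dr\le C_Bh\int_{J_j}R'\,dr .
\]
Summing over these blocks bounds $R(r_\alpha+2)-R(r_\alpha+1)$ below, independently of $n$. The claim follows because $\omega$ is continuous and strictly increasing and $R\le C$.

Now suppose that $\frac1t\int_0^ts_n^{-2}<B$. Then $s_n^{-2}\le2B$ on at least half of $[0,t]$. By \eqref{eq:meanw}, $\|w\|>1$ on a fraction of at most $\eta$ of $[0,t]$. Averaging \eqref{eq:Gamma} and using the Cauchy--Schwarz inequality, we get
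\[
\frac{Cn}t\ge c_B\Big(\frac12-\eta\Big)-C\sqrt{\eta B}.
\]
This is impossible when $n$ and $t/n$ are both large, which proves (iii).

By (iii), $\liminf_{t\to\infty}s_n(t)\le B^{-1/2}$ for $n\ge n_0$. Since $\alpha<1$ and $B$ are arbitrary, the first limit in (iv) follows. For the second, \eqref{eq:HLS} gives $\alpha^2\le\pi s_n^2\|\rho^n_t\|_{L^2}^2\le Cs_n^2I(\rho^n_t)$. Also $\|\dot T-b(T)\|_{L^2(\lambda)}=\|w-aQ\|$. Therefore
\[
\delta_n\ge\tfrac12\epsilon^2I(\rho^n_t)-\|w-aQ\|^2\ge c\,s_n^{-2}-C(1+\|w\|^2),
\]
where we fix $\alpha=1/2$. Now apply (iii) and \eqref{eq:meanw}.
\end{proof}

\section{Discussion}\label{sec:disc}
Passing from potential to non-potential games changes what a parameterized pushforward map can do. In a twisting game no finite network keeps the projection error small, so estimates in terms of that error cannot certify the long-run behavior. In the games of Section~\ref{sec:collapse} the long-run behavior is in fact wrong, and a cluster of computed samples is not evidence of a stable equilibrium. Neither result contradicts the conditional finite-time estimate of \cite{JZ} or the short-time experiments reported there.

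Both failures arise because the metric $\widehat G$ asks the map to reproduce circulation that the density does not need. The exact Wasserstein metric of \cite{LLZZ} ignores the divergence-free part of the residual, so Theorem~\ref{thm:floor} does not apply to it. Nor does it apply to a method that periodically replaces the map by an untwisted one with the same density. Whether these methods converge uniformly in time for general games is not addressed here.

The results have limits. Theorem~\ref{thm:floor} concerns two players, and Shnirelman's theorem on the finite $L^2$ diameter of volume-preserving diffeomorphisms of the cube \cite{Shn} suggests that its proof has no analogue for three or more. It does not cover games with a mirror symmetry, for which all $\W_k$ vanish, or drifts that are not confining. The Cournot duopoly of \cite{JZ} is excluded on both counts. Theorem~\ref{thm:collapse} uses rotational symmetry, exact integrals and continuous time. It shows that the collapse recurs at arbitrarily late times and that it describes any long-time limit of the computed density. We have not proved that such a limit exists.

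\end{document}
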